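\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption}{Assumption}
\newtheorem*{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\h}{\bm h}
\newcommand{\Remp}{\widehat R}
\newcommand{\Rpath}{R_{\mathrm{path}}}
\newcommand{\Rproc}{R_{\mathrm{proc}}}
\newcommand{\Rad}{\|\widehat{\mathfrak R}_{\mathcal T}(\cH)\|_1}
\newcommand{\herm}{\bm h_{\mathrm{ERM}}}

\title{A Short Proof of the Learning Bound for\\ Uniform Ergodic Communicative Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

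\begin{document}
\maketitle

\begin{abstract}
He (2021) stated a uniform generalization bound for networks whose vertices communicate over time, with an argument based on Marton couplings. We prove the bound by symmetrization within each timestamp and one application of the Azuma--Hoeffding inequality. The original statement leaves open whether its risk is conditioned on the observed history, and we treat both readings. For the conditional risk we prove it in full, with a smaller constant and without the mixing matrix, ergodicity or the Lipschitz hypothesis. For the unconditional risk it is false in general. With $N$ active vertices, $T$ timestamps and confidence $1-\delta$, it holds as printed when $T\le 2N\log(2/\delta)$, can fail when $T\ge400N\log(2/\delta)$, and holds for every $T$ after adding a term of order $1/N$.
\end{abstract}

\noindent\textbf{Keywords:} PAC-Learnability, Rademacher Complexity, Dependent Data

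\section{Introduction}

When the members of a network exchange messages, today's data affect the distribution of tomorrow's. \citet{he} models this by a random graph process. At each timestamp $t\in[T]$, each of $N_t$ active vertices produces a labeled example. These examples are independent given the history. The learner uses one hypothesis $h_t\in H_t$ per timestamp, so $\h=(h_1,\dots,h_T)$ ranges over the product $\cH=H_1\times\dots\times H_T$.

The main theorem of that work (Theorem 30, ``Ergodic RGP'') concerns uniform ergodic processes and $1$-Lipschitz hypotheses. It asserts that, with probability at least $1-\delta$, every $\h\in\cH$ satisfies
\begin{equation}\label{eq:he}
R_{Z_{\mathcal T}}(\h)\le\Remp(\h)+\Rad+\frac3T\,\|\bm N^{1/2}\bm\Gamma\bm c\|_2\sqrt{2\log\frac2\delta}.
\end{equation}
Here $\Remp$ is the empirical risk, the next term is the empirical structural Rademacher complexity, and $\bm\Gamma$ is a mixing matrix. All three are defined below.

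The left side of \eqref{eq:he} is indexed by the sample $Z_{\mathcal T}$ and is not defined in \citet{he}. Two risks occur in the arguments there. The symmetrization step requires the \emph{path risk}, in which each loss is averaged conditionally on the history. The concentration step is written for the \emph{process risk}, the unconditional mean of $\Remp$. Theorem~\ref{thm:main} proves \eqref{eq:he} for the path risk, in a stronger form. For the process risk, Proposition~\ref{prop:false} shows that \eqref{eq:he} is false at long horizons. Theorem~\ref{thm:proc} gives a corrected bound for every horizon, and recovers \eqref{eq:he} on a range of horizons that is optimal up to a constant factor.

The proof is shorter for two reasons. \textbf{(1)} The original argument uses the Doob martingale of the entire uniform deviation. Revealing one example then changes the forecast of every later timestamp, and the coupling is there to control that change. But a supremum over a product class is a sum of one supremum per timestamp. Our martingale forecasts only the current summand, so later timestamps never enter. \textbf{(2)} We subtract the empirical complexity before applying concentration. This removes the population complexity, a second concentration argument and a union bound. The complete proof of Theorem~\ref{thm:main} is in Appendices~\ref{app:batch} and~\ref{app:main}.

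\section{Related Works}

Three lines of work are relevant. The first is the theory of Rademacher penalties for independent data \citep{kol,bbl,bm}, which rests on symmetrization \citep{gz} and bounded differences \citep{mcd}. Everything we do inside one timestamp comes from this theory. In particular, concentrating a deviation minus its data-dependent penalty in one step follows \citet{bbl}, and the deletion estimate for Rademacher averages appears in \citet{blm}. Our contribution is to show that these tools suffice for \eqref{eq:he}, and to determine how far its unconditional reading is true.

The second line obtains concentration from weak dependence, through blocking \citep{yu}, martingales with mixing coefficients \citep{kr}, or Marton couplings \citep[see][]{paulin}. The argument of \citet{he}, which is the only earlier one for \eqref{eq:he} that we know, belongs here. Recently \citet{clw} obtained sharp VC rates under Dobrushin's condition, a different hypothesis from ours. We use none of these results.

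The third line centers each loss at its conditional mean and dispenses with mixing \citep{rst,km}. The path risk is taken from there. Those works handle general classes by means of sequential complexities, which the product structure lets us avoid. Paying an additive discrepancy to change the target risk, as in Theorem~\ref{thm:proc}, is also an established device \citep{mm,km}.

\section{Preliminaries}

\subsection{Random Graph Process (RGP)}

Fix positive integers $T,N_1,\dots,N_T$. At timestamp $t$ we number the active vertices $1,\dots,N_t$ and observe $Z_{t,j}=(X_{t,j},Y_{t,j})\in\mathbb X\times\{-1,1\}$, where $\mathbb X\subseteq\mathbb R^d$. Let $\F_t$ be generated by the first $t$ timestamps, with $\F_0$ trivial. Write $\mu_{t,j}$ for the conditional law of $Z_{t,j}$ given $\F_{t-1}$, and $\bar\mu_{t,j}$ for its unconditional law. The following is in force throughout.

\begin{assumption}[Conditional Independence]
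Given $\F_{t-1}$, the examples $Z_{t,1},\dots,Z_{t,N_t}$ are independent.
\end{assumption}

This is Assumption 2 of \citet{he}, as it is explained there and as it is used in the proof of Lemma 7 there. Its displayed formula mentions only pairs of vertices, but pairwise independence alone would make \eqref{eq:he} false for both risks (Remark~\ref{rem:limits}). Assumption 1 of that work says that a vertex depends on the preceding timestamp only through its neighbors. We do not need it, so the graphs are arbitrary.

\subsection{Ergodic and Independent RGP}

An RGP is \emph{independent}, or non-communicative, if all the $Z_{t,j}$ are independent. We write $TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

\begin{definition}[Uniform Ergodic RGP]\label{def:erg}
An RGP is uniform ergodic with constants $k_0>0$ and $\rho\in(0,1)$ if there is a law $\pi$ such that, for all $i<t$, all $j$ and every history,
\[
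TV\big(\mathbb P(Z_{t,j}\in\cdot\mid\F_i),\pi\big)\le k_0\rho^{t-i}/N_t.
\]
\end{definition}

In \eqref{eq:he}, $\bm N=\operatorname{diag}(N_1,\dots,N_T)$ and $\bm c=(1/N_1,\dots,1/N_T)^\top$. The matrix $\bm\Gamma$ is upper triangular, with $\Gamma_{t,t}=1$ and $\Gamma_{t,k}=k_0\rho^{k-t}$ for $k>t$. Put $\bm w=\bm N^{1/2}\bm\Gamma\bm c$ and $v=\sum_{t=1}^T1/N_t$. Then
\begin{equation}\label{eq:w}
w_t=\frac1{\sqrt{N_t}}+\sqrt{N_t}\sum_{k>t}\frac{k_0\rho^{k-t}}{N_k},
\qquad\text{so}\qquad \|\bm w\|_2\ge\sqrt v.
\end{equation}

We use one concentration inequality \citep{hoeffding,azuma}, in the form given by \citet[Appendix A]{cbl}.

\begin{fact}[Azuma--Hoeffding]
Let $D_1,\dots,D_m$ be martingale differences. Suppose each $D_k$ lies in an interval that is determined by the past and has nonrandom length $a_k$. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sum_kD_k\le\Big(\frac12\sum_ka_k^2\,\log\frac1\delta\Big)^{1/2}.
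\]
\end{fact}

\subsection{Learning Theory}

The loss is $\ell_h(x,y)=(1-yh(x))/2$. Each $H_t$ is a nonempty class of functions $\mathbb X\to[-1,1]$. This range is exactly what makes the loss nonnegative, as \citet{he} requires, and it gives $0\le\ell_h\le1$. The class $H_t$ may be fixed or chosen from the first $t-1$ timestamps. As usual, suprema are assumed measurable. With $\mu f=\int f\,d\mu$, the empirical, path and process risks are
\begin{gather*}
\Remp(\h)=\sum_{t,j}\frac{\ell_{h_t}(Z_{t,j})}{TN_t},\qquad
\Rpath(\h)=\sum_{t,j}\frac{\mu_{t,j}\ell_{h_t}}{TN_t},\qquad
\Rproc(\h)=\sum_{t,j}\frac{\bar\mu_{t,j}\ell_{h_t}}{TN_t}.
\end{gather*}
We always take $\delta\in(0,1)$, since for $\delta\ge1$ there is nothing to prove.

\section{Rademacher Complexity}

Statements are given in this section and the next, and proofs are in the appendices.

\begin{definition}[Empirical Structural Rademacher Complexity, \citealp{he}]
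With independent uniform signs $\sigma_j$, let
\[
r_H(x_1,\dots,x_n)=\E_\sigma\sup_{h\in H}\sum_{j=1}^n\sigma_jh(x_j).
\]
The vector $\widehat{\mathfrak R}_{\mathcal T}(\cH)$ has entries $r_{H_t}(X_{t,1},\dots,X_{t,N_t})/(TN_t)$ for $t\in[T]$.
\end{definition}

The entries are nonnegative by Jensen's inequality, so $\Rad$ is their sum. We need two classical properties of a single timestamp.

\begin{lemma}[One Timestamp]\label{lem:batch}
Let $Z_j=(X_j,Y_j)\sim\mu_j$, $j\in[n]$, be independent, and let $H$ be a nonempty class of functions $\mathbb X\to[-1,1]$. For $z_j=(x_j,y_j)$, set
\[
G(z_1,\dots,z_n)=\sup_{h\in H}\sum_{j=1}^n\big(\mu_j\ell_h-\ell_h(z_j)\big)-r_H(x_1,\dots,x_n).
\]
Then $\E G(Z_1,\dots,Z_n)\le0$, and changing one argument changes $G$ by at most $2$.
\end{lemma}

\section{Consistency Guarantees}

\subsection{Uniform Ergodic Network}

The main bound uses conditional independence alone.

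\begin{theorem}[Path Risk]\label{thm:main}
With probability at least $1-\delta$, every $\h\in\cH$ satisfies
\[
\Rpath(\h)\le\Remp(\h)+\Rad+\frac1T\sqrt{2v\log\frac1\delta}.
\]
In particular, \eqref{eq:he} holds for the path risk, for all $T$, $N_t$, $k_0$ and $\rho$.
\end{theorem}

By \eqref{eq:w}, the last term is less than a third of the last term of \eqref{eq:he}. Ergodicity is needed only to pass to the process risk, and only with $i=t-1$.

\begin{theorem}[Process Risk]\label{thm:proc}
Let the RGP be uniform ergodic, and put $B=\frac{2k_0\rho}T\sum_{t=2}^T\frac1{N_t}$. Then $|\Rproc-\Rpath|\le B$ on $\cH$. With probability at least $1-\delta$, every $\h\in\cH$ satisfies
\begin{align*}
\Rproc(\h)-\Remp(\h)-\Rad
&\le\frac1T\sqrt{2v\log\frac1\delta}+B\\
&\le\frac{\|\bm w\|_2}T\bigg(\sqrt{2\log\frac1\delta}+2\sqrt v\bigg).
\end{align*}
In particular, \eqref{eq:he} holds for the process risk whenever $v\le2\log(2/\delta)$.
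\end{theorem}

When every $N_t=N$, the condition reads $T\le2N\log(2/\delta)$. Only its constant can be improved.

\begin{proposition}[Failure at Long Horizons]\label{prop:false}
Let $N\ge64$, $\delta<1/2$ and $T\ge400N\log(2/\delta)$. There are a Markov RGP on a star with $N$ vertices and a class $H_1=\dots=H_T$ of two $1$-Lipschitz classifiers with the following properties. The RGP satisfies both assumptions of \citet{he} and is uniform ergodic with $k_0=64$ and $\rho=1/2$. Yet \eqref{eq:he}, read with the process risk, fails with probability at least $1/2$.
\end{proposition}

\begin{remark}\label{rem:limits}
Two other variants are false already for $T=1$, where the risks coincide.
(a) Inequality \eqref{eq:he} can fail if the examples of a timestamp are only pairwise independent.
(b) The reachable-set refinements of \citet[Theorems 32 and 34]{he} fail as printed, even for independent data.
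\end{remark}

\subsection{Empirical Risk Minimizer}

Let $\herm$ minimize $\Remp$ over $\cH$. The following guarantee replaces Theorem 34 of \citet{he}.

\begin{corollary}[ERM]\label{cor:erm}
With probability at least $1-\delta$,
\[
\Rpath(\herm)-\inf_{\h\in\cH}\Rpath(\h)\le2\Rad+\frac2T\sqrt{2v\log\frac2\delta}.
\]
For a uniform ergodic RGP, the same holds for $\Rproc$ with $2B$ added on the right.
\end{corollary}

\subsection{Non-communicative Networks}

For an independent RGP we have $\mu_{t,j}=\bar\mu_{t,j}$, so the two risks agree. Theorem~\ref{thm:main} and Corollary~\ref{cor:erm} then give Theorems 27 and 28 of \citet{he}, with their constants $3$ and $6$ lowered to $2$ and $4$.

\section{Open Problems and Future Work}

\begin{enumerate}
\item Proposition~\ref{prop:false} uses $k_0\rho=32$. Does \eqref{eq:he} hold for the process risk at every horizon when $k_0\rho$ is small enough?
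\item If one hypothesis must serve all timestamps, our bounds still apply, but they charge for the whole product class. Which empirical complexity gives the right rate in that case?
\end{enumerate}

\section{Conclusions}

For the path risk, the network learning bound follows from the classical argument for independent data, run along one martingale. Communication matters only in the passage to the process risk. There it creates a bias of order $1/N$ that does not average out over time, because the learner may choose a new hypothesis at every timestamp.

\appendix

\section{Proof of Lemma \ref{lem:batch}}\label{app:batch}

Let $(Z'_j)$ be an independent copy of $(Z_j)$. Jensen's inequality, followed by swapping $Z_j$ and $Z'_j$ whenever $\sigma_j=-1$, gives
\begin{align*}
\E\sup_h\sum_j\big(\mu_j\ell_h-\ell_h(Z_j)\big)
&\le\frac12\,\E\sup_h\sum_j\big(Y_jh(X_j)-Y'_jh(X'_j)\big)\\
&=\frac12\,\E\sup_h\sum_j\sigma_j\big(Y_jh(X_j)-Y'_jh(X'_j)\big)\\
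&\le\E\,r_H(X_1,\dots,X_n).
\end{align*}
In the last step we split the supremum. Given the data, each of $(\sigma_jY_j)_j$ and $(-\sigma_jY'_j)_j$ is a uniform sign vector. Thus $\E G\le0$.

Changing $z_j$ moves the first term of $G$ by at most $1$, since $0\le\ell_h\le1$. Let $r^-$ be $r_H$ with its $j$th summand deleted, so that $r^-$ does not depend on $z_j$. Jensen's inequality in $\sigma_j$ gives $r_H\ge r^-$, and $|h|\le1$ gives $r_H\le r^-+1$. Hence the second term also moves by at most $1$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Given $\F_{t-1}$, let $G_t$ be the function of Lemma~\ref{lem:batch} for the class $H_t$ and the laws $\mu_{t,j}$, evaluated at the examples of timestamp $t$. Since $\cH$ is a product,
\[
S:=T\Big(\sup_{\h\in\cH}\big(\Rpath(\h)-\Remp(\h)\big)-\Rad\Big)=\sum_{t=1}^T\frac{G_t}{N_t}.
\]
Reveal the examples in lexicographic order. Let $\F_{t,j}$ be generated by $\F_{t-1}$ and $Z_{t,1},\dots,Z_{t,j}$, so that $\F_{t,0}=\F_{t-1}$ and $\F_{t,N_t}=\F_t$. The variables
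\[
D_{t,j}=\frac{\E[G_t\mid\F_{t,j}]-\E[G_t\mid\F_{t,j-1}]}{N_t}
\]
form one martingale difference sequence. The variable $G_t$ is $\F_t$-measurable, and $\E[G_t\mid\F_{t-1}]\le0$ by Lemma~\ref{lem:batch}. Telescoping in $j$ therefore gives $S\le\sum_{t,j}D_{t,j}$.

By conditional independence, $\E[G_t\mid\F_{t,j}]$ is obtained by integrating the arguments after the $j$th against $\bigotimes_{k>j}\mu_{t,k}$. This measure does not depend on $Z_{t,j}$. By Lemma~\ref{lem:batch}, the integral varies by at most $2$ as $Z_{t,j}$ varies. So, given $\F_{t,j-1}$, the variable $D_{t,j}$ lies in an interval of length $2/N_t$.

The squared lengths sum to $4v$, and Azuma--Hoeffding gives $S\le\sqrt{2v\log(1/\delta)}$ with probability at least $1-\delta$. Inequality \eqref{eq:he} follows because $\sqrt v\le\|\bm w\|_2$. \qed

\section{Proof of Theorem \ref{thm:proc}}

We have $\mu_{1,j}=\bar\mu_{1,j}$. For $t\ge2$, Definition~\ref{def:erg} puts $\mu_{t,j}$ within total variation $k_0\rho/N_t$ of $\pi$. The same then holds for its average $\bar\mu_{t,j}$. Since $0\le\ell_h\le1$, we get $|\bar\mu_{t,j}\ell_h-\mu_{t,j}\ell_h|\le2k_0\rho/N_t$ for every $h$. Summing gives $|\Rproc-\Rpath|\le B$, and Theorem~\ref{thm:main} yields the first inequality.

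By \eqref{eq:w} and Cauchy--Schwarz,
\[
\frac{TB}2=\sum_{t=1}^{T-1}\frac{k_0\rho}{N_{t+1}}\le\sum_{t=1}^T\frac{w_t}{\sqrt{N_t}}\le\|\bm w\|_2\sqrt v.
\]
Together with $\sqrt v\le\|\bm w\|_2$, this proves the second inequality. If $v\le2\log(2/\delta)$, the sum in parentheses there is at most $3\sqrt{2\log(2/\delta)}$. \qed

\section{Proof of Proposition \ref{prop:false}}

\paragraph{The process.}
Put $p=64/N$. Let the $X_{t,j}$ be i.i.d.\ and symmetric on $\mathbb X=\{\pm1,\pm3\}$, with $\mathbb P(|X_{t,j}|=3)=p$. For $s=\pm1$, let $g_s(x)=1$ if $|x|=1$ and $g_s(x)=s$ if $|x|=3$. Both functions are $1$-Lipschitz. Take $H_t=\{g_1,g_{-1}\}$.

Vertex $1$ is the center of the star, and it broadcasts the sign of its feature. For $t,j\ge2$, set $\xi_{t,j}=\operatorname{sign}X_{t-1,1}$. If $t=1$ or $j=1$, let $\xi_{t,j}$ be a fresh uniform sign. The labels are $Y_{t,j}=g_{\xi_{t,j}}(X_{t,j})$.

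This is a Markov process. Given the history, the examples of a timestamp are independent. The law of each leaf depends only on the previous example of its neighbor, and that of the center does not depend on the history. So both assumptions of \citet{he} hold.

Let $\pi$ be the law of $Z_{1,1}$. Every $Z_{t,j}$ has law $\pi$, and this remains true given $\F_i$ for $i\le t-2$. Given $\F_{t-1}$, its distance from $\pi$ is at most $p/2=32/N=k_0\rho/N$. The process is therefore uniform ergodic. Moreover,
\[
\Rproc(\h)=p/2=32/N\qquad\text{for every }\h\in\cH.
\]

\paragraph{The violation.}
Define $\h^*\in\cH$ by $h^*_1=g_1$ and $h^*_t=g_{\operatorname{sign}X_{t-1,1}}$ for $t\ge2$. It can err only when $t=1$ or $j=1$, and at each such pair it errs with probability $32/N$. Since $T,N\ge64$,
\[
\E\Remp(\h^*)\le\Big(\frac1T+\frac1N\Big)\frac{32}N\le\frac1N.
\]
Also $r_{H_t}=\E_\sigma\big|\sum_{j:|X_{t,j}|=3}\sigma_j\big|$, whose mean is at most $\sqrt{Np}=8$ by Cauchy--Schwarz. Hence $\E\Rad\le8/N$. By Markov's inequality, with probability at least $1/2$,
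\[
\Remp(\h^*)+\Rad\le18/N.
\]
Finally, \eqref{eq:w} gives $w_t\le65/\sqrt N$, so the last term of \eqref{eq:he} is at most
\[
195\sqrt{\frac{2\log(2/\delta)}{TN}}\le\frac{195}{\sqrt{200}\,N}<\frac{14}N.
\]
On the event above, the right side of \eqref{eq:he} at $\h^*$ is less than $32/N=\Rproc(\h^*)$. \qed

\section{Proof of Remark \ref{rem:limits}}

In both examples $T=1$ and the features are constant.

(a) Index $N_1=1023$ vertices by the nonempty sets $A\subseteq[10]$. Let $Y_A=\prod_{i\in A}\varepsilon_i$, where the $\varepsilon_i$ are independent uniform signs. These labels are uniform and pairwise independent. Let $H_1$ contain only the constant $1$, so the risk is $1/2$ and the complexity is $0$. With probability $2^{-10}$ all labels equal $1$, and then $\Remp=0$. For $\delta=2^{-11}$, the last term of \eqref{eq:he} is $3\sqrt{(24\log2)/1023}<1/2$. So \eqref{eq:he} fails with probability greater than $\delta$.

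(b) The confidence terms of those two theorems are built from sums over $k=t+1,\dots,T$, so they vanish when $T=1$. The theorems then bound $\Rproc-\Remp$ by the empirical complexity, and the excess risk of ERM by twice the expected complexity, for every $\delta$. Take $25$ independent labels with $\mathbb P(Y=1)=3/4$, and let $H_1$ consist of the constants $\pm1$. The complexity is at most $1/5$. With probability $4^{-25}$ all labels equal $-1$. The minimizer then has empirical risk $0$, risk $3/4>1/5$ and excess risk $1/2>2/5$. Both claims fail for $\delta<4^{-25}$. \qed

\section{Proof of Corollary \ref{cor:erm}}

Negating all labels replaces $\ell_h$ by $1-\ell_h$. It preserves the filtration, conditional independence and the complexity. Apply Theorem~\ref{thm:main} with $\delta/2$ to the original process and to the negated one. With probability at least $1-\delta$,
\[
\Delta:=\sup_{\h\in\cH}|\Rpath(\h)-\Remp(\h)|\le\Rad+\frac1T\sqrt{2v\log\frac2\delta}.
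\]
For every $\h\in\cH$,
\[
\Rpath(\herm)\le\Remp(\herm)+\Delta\le\Remp(\h)+\Delta\le\Rpath(\h)+2\Delta.
\]
The statement for $\Rproc$ follows from $|\Rproc-\Rpath|\le B$. \qed

\end{document}
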